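\documentclass[twocolumn,pra,amssymb]{revtex4}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newenvironment{pf}{\noindent\emph{Proof.\ }}{\hfill$\Box$\vskip 0.5\baselineskip}

\begin{document}

\title{Superactivation of bound information encoded in unentangled qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct two sources of correlations among two honest parties and a classical eavesdropper. Neither source yields a secret key, whatever local quantum operations and two-way public discussion are applied to any number of copies. The two together have a positive key rate. The sources contain no entanglement. Both come from one finite probability distribution, by writing part of each honest party's symbol in a qubit whose state the eavesdropper knows, and they differ only in the orientation of one spin. The proof rests on a single-copy non-distillability criterion which, unlike that of Masanes and Winter, leaves room for activation. For a family of weakly coupled sources it shows that non-distillability is equivalent, in the limit of vanishing noise, to positivity of an operator on product states under all tensor powers. The honest parties' systems are quantum, and our construction needs this. Superactivation of two fully classical distributions remains open.
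\end{abstract}

\maketitle

\section{Introduction}

In the source model of key agreement~\cite{maurer,AC}, Alice, Bob and an eavesdropper Eve hold many independent samples of a known source, and the first two try to turn them into a secret key by public discussion. Gisin and Wolf~\cite{GW} conjectured that there is \emph{bound information}: correlations that have a positive secrecy cost~\cite{RW} and yield no key. Pauwels, Gisin and Renner~\cite{PGR} recently found an example, using a comparison of eavesdroppers due to Gohari, G\"unl\"u and Kramer~\cite{GGK}.

\medskip

The next question is whether such correlations are good for anything. Masanes and Winter~\cite{MW} raised it together with their non-distillability criterion. That criterion certifies that a distribution has no key by showing that it cannot help any other distribution. In particular, its product with a non-distillable distribution stays non-distillable~\cite[Lemma 7]{MW}. The opposite behaviour, where two non-distillable sources have a distillable product, is called \emph{superactivation}. It is known for more than two honest parties~\cite{ACM}. For two, Prettico and Ac\'in~\cite{PA} gave evidence for it, and the question is posed again in~\cite{PGR}. A proof needs a converse that covers every protocol and every number of copies, and that nevertheless fails when a second source is added.

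\medskip

Superactivation is known for several quantum resources. These include the quantum capacity~\cite{SY} and the private capacity~\cite{ZW,UHE} of a channel, where there is no two-way discussion and the environment is quantum. They also include distillable entanglement, by~\cite{SST} and Faisal's construction of bound entangled states with negative partial transpose~\cite{Faisal}. Entangled states with no key against a purifying eavesdropper were found in~\cite{OpenAI,Faisal,Blakaj}. The family certified there is closed under tensor products~\cite{Blakaj}, so its members do not activate one another.

\medskip

Here we prove that the two-way secret key rate can be superactivated with a classical eavesdropper and with no entanglement in the sources (Theorem 13). Alice and Bob each receive a bit and a qubit. Eve is told the pure states of both qubits, and she is told the bits whenever they differ. The second source is the first with Bob's spin reversed. The example belongs to a family in which distillability is governed by the tensor-stable positivity studied in~\cite{MRW} (Theorem 12). Since the qubits are in non-orthogonal states, we fall short of the question of~\cite{PA}, which concerns probability distributions.

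\medskip

Our criterion (Theorem 8) adapts two ideas from the work on entangled states. One is to represent the source by local maps acting on an auxiliary vector, subject to a matching condition that survives tensor products~\cite{OpenAI,Faisal}. The other is the use of the operator geometric mean, due to Gao~\cite{Gao} and developed in~\cite[Theorem 5.1]{Blakaj}. We add a matching condition for a classical Eve, and we allow local maps that are not completely positive. Two certificates can then be incompatible, and this is what permits activation.

\section{Notation}

All Hilbert spaces are finite-dimensional, and $I$ denotes an identity operator. A \emph{source} $G$ is a finite family of positive semidefinite operators $G_e$ on $H_A\otimes H_B$. Eve receives the symbol $e$ with probability proportional to $\Tr G_e$, and then Alice and Bob hold the state proportional to $G_e$. This is the model of~\cite{CEHHOR} with a classical eavesdropper. Following~\cite{MW}, we ignore overall normalization. We write
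\begin{equation}
 G_e(X,Y)=\Tr[G_e\,(X\otimes Y)] .
\end{equation}
The product $G\otimes G'$ has the operators $G_e\otimes G'_{e'}$, and Eve receives both symbols.

\medskip

We call $G$ \emph{unentangled} if every $G_e$ is separable. Such a source can be run by a dealer who draws $(x,y,e)$ from a probability distribution, and sends Alice a state depending only on $x$ and Bob a state depending only on $y$. A probability distribution is the special case in which all $G_e$ are diagonal in a fixed product basis.

\medskip

A \emph{protocol} consists of local quantum operations on any number of copies, and finitely many rounds of discrete public messages. Once the transcript $m$ is fixed, the two parties act independently. So if the outputs are bits $a$ and $b$, their joint distribution with Eve's view has the form
\begin{equation}\label{prot}
 P(a,b,e,m)\propto G^{\otimes n}_e(X^m_a,Y^m_b),\qquad X^m_a,Y^m_b\geq0 .
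\end{equation}
A source is \emph{distillable} if protocols can extract key from it at a positive rate, with total variation distance from an ideal key tending to zero.

\section{Preliminary results}

We measure secrecy by the quantity of Jones and Masanes~\cite{JM}, on which~\cite{MW} is also built.

\medskip

{\bf Definition 1.} The \emph{secret bit fraction} of a distribution $P(a,b,e)$ with $a,b\in\{0,1\}$ is
\begin{equation}
 \lambda[P]=\frac{2\sum_e\min\{P(0,0,e),P(1,1,e)\}}{\sum_{a,b,e}P(a,b,e)} .
\end{equation}
For a source $G$, let $\Lambda[G]$ be the supremum of $\lambda[P]$ over all non-zero $P(a,b,e)=G_e(X_a,Y_b)$ with $X_0,X_1,Y_0,Y_1\geq0$.

\medskip

Independent local coins give $\Lambda[G]\geq1/2$.

\medskip

{\bf Lemma 2.} {\em If $\Lambda[G^{\otimes n}]>1/2$ for some $n$, then $G$ is distillable. If $\Lambda[G^{\otimes n}]=1/2$ for all $n$, then the output of every protocol is at total variation distance at least $1/4$ from a secret bit, and $G$ is not distillable.}

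\medskip

\begin{pf}
In the first case, rescale operators that give $\lambda>1/2$ and complete them to local measurements with three outcomes. The result is a probability distribution with $\Lambda>1/2$, and every such distribution has a positive key rate~\cite[Theorem 2]{JM}.

In the second case, each transcript in (\ref{prot}) satisfies
\[
 4\sum_e\min_a P(a,a,e,m)\leq\sum_{a,b,e}P(a,b,e,m) .
\]
Summing over $m$ gives $\lambda\leq1/2$ for the whole output. A distribution at distance $\delta$ from a secret bit has $\lambda\geq1-2\delta$, so $\delta\geq1/4$.
\end{pf}

\medskip

{\bf Definition 3.} A set of linear maps between matrix algebras is \emph{tensor-stable} if every finite tensor product of its members, repetitions allowed, is a positive map. Its \emph{hull} consists of all finite sums of maps $\mathcal N\circ\Theta\circ\mathcal N'$, where $\mathcal N,\mathcal N'$ are completely positive and $\Theta$ is either a member of the set or the identity on $\CC$. A \emph{class} is the hull of a tensor-stable set.

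\medskip

For a single map, tensor-stability is the notion of~\cite{MRW}. The completely positive maps form a class, and so do their compositions with the transposition. The union of these two classes is not tensor-stable.

\medskip

{\bf Lemma 4.} {\em A class is tensor-stable. It is closed under sums and under composition with completely positive maps on either side. It contains every map $X\mapsto\Tr(\kappa X)\rho$ with $\kappa,\rho\geq0$.}

\medskip

\begin{pf}
A tensor product of members of the hull expands into terms $(\bigotimes_i\mathcal N_i)\circ(\bigotimes_i\Theta_i)\circ(\bigotimes_i\mathcal N'_i)$, and all three factors are positive. The closure properties are immediate. For the last claim take $\Theta$ to be the identity on $\CC$.
\end{pf}

\medskip

The next lemma is the geometric-mean step of~\cite{Gao,Blakaj}.

\medskip

{\bf Lemma 5.} {\em Let $A_0,A_1,B_0,B_1\geq0$, and let $Z$ be Hermitian with}
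\begin{equation}\label{block}
 \begin{pmatrix}A_0\otimes B_0&Z\\ Z&A_1\otimes B_1\end{pmatrix}\geq0 .
\end{equation}
{\em Then $2Z\leq A_0\otimes B_1+A_1\otimes B_0$.}

\medskip

\begin{pf}
Adding a small multiple of $I$ to the four operators preserves (\ref{block}), so by continuity we may take them positive definite. For positive definite $M,M'$ let
\[
 M\#M'=M^{1/2}(M^{-1/2}M'M^{-1/2})^{1/2}M^{1/2} .
\]
This is the largest Hermitian $Z$ for which $\left(\begin{smallmatrix}M&Z\\Z&M'\end{smallmatrix}\right)\geq0$. It is symmetric in $M$ and $M'$, and it is at most $(M+M')/2$~\cite[Sec.~4.1]{Bhatia}. By its formula, it factorizes over tensor products. Hence
\begin{align*}
 Z&\leq(A_0\#A_1)\otimes(B_0\#B_1)\\
  &=(A_0\#A_1)\otimes(B_1\#B_0)\\
  &=(A_0\otimes B_1)\#(A_1\otimes B_0) ,
\end{align*}
and the claim follows.
\end{pf}

\section{Non-distillability criterion}

Fix a class $\T_A$ for Alice and a class $\T_B$ for Bob.

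\medskip

{\bf Definition 6.} An operator-valued bilinear map is \emph{admissible} if it is a finite sum of maps
\begin{equation}\label{adm}
 (X,Y)\mapsto R^\dagger\,[\Phi(X)\otimes\Psi(Y)]\,R ,
\end{equation}
with $\Phi\in\T_A$, $\Psi\in\T_B$ and $R$ an arbitrary matrix.

\medskip

{\bf Definition 7.} A \emph{$(\T_A,\T_B)$-certificate} for an unentangled source $G$ consists of maps $\sA\in\T_A$ and $\sB\in\T_B$, with values in the operators on auxiliary spaces $K_A$ and $K_B$, and vectors $\Omega,\tau_e\in K_A\otimes K_B$. We require that $\langle\Omega|\tau_e\rangle=1$ for all $e$, that
\begin{equation}\label{D}
 D(X,Y)=\sA(X)\otimes\sB(Y)-\sum_eG_e(X,Y)\proj{\tau_e}
\end{equation}
is admissible, and that $\bra\Omega D(X,Y)\ket\Omega=0$ for all $X,Y$.

\medskip

{\bf Theorem 8.} {\em Let $G^{(1)},\ldots,G^{(n)}$ be unentangled sources, not necessarily distinct, that have certificates for the same pair of classes. Then $\Lambda[G^{(1)}\otimes\cdots\otimes G^{(n)}]=1/2$. In particular, every product of such sources is non-distillable.}

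\medskip

\begin{pf}
Let $G$ be the product source. Let $\sA$, $\sB$, $\Omega$ and $\tau_e$ be the tensor products of the corresponding objects in the $n$ certificates. Then $\langle\Omega|\tau_e\rangle=1$, and
\begin{equation}\label{match}
 \bra\Omega\sA(X)\otimes\sB(Y)\ket\Omega=\sum_eG_e(X,Y) .
\end{equation}
Indeed, (\ref{match}) holds for each factor. So it holds when $X$ and $Y$ are tensor products, and by bilinearity it holds always.

For the $i$th source write (\ref{D}) as $\sA_i\otimes\sB_i=T_i+D_i$, where $T_i$ is the sum over $e$. Since that source is unentangled, $T_i$ is a sum of terms $\Tr(\alpha X)\Tr(\beta Y)\proj\tau$ with $\alpha,\beta\geq0$. Thus $T_i$ is admissible too. Expanding $\bigotimes_i(T_i+D_i)$ gives a sum of terms
\[
 R^\dagger\Big[\Big(\bigotimes_i\Phi_i\Big)(X)\otimes\Big(\bigotimes_i\Psi_i\Big)(Y)\Big]R ,
\]
with all $\Phi_i\in\T_A$ and all $\Psi_i\in\T_B$. By Lemma 4, each term is positive semidefinite when $X,Y\geq0$. Keeping only those that make up $\bigotimes_iT_i$, we obtain
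\begin{equation}\label{dom}
 \sA(X)\otimes\sB(Y)\geq\sum_eG_e(X,Y)\proj{\tau_e} .
\end{equation}

Now let $P(a,b,e)=G_e(X_a,Y_b)$ with $X_a,Y_b\geq0$. The operators $A_a=\sA(X_a)$ and $B_b=\sB(Y_b)$ are positive semidefinite, again by Lemma 4. Put
\[
 Z=\sum_e\sqrt{P(0,0,e)P(1,1,e)}\;\proj{\tau_e} .
\]
The block matrix whose $(a,a')$ entry is
\[
 \sum_e\sqrt{P(a,a,e)P(a',a',e)}\;\proj{\tau_e}
\]
is positive semidefinite. Enlarging its diagonal blocks by (\ref{dom}) gives (\ref{block}). We apply Lemma 5, take the expectation in $\Omega$, and use (\ref{match}):
\[
 2\sum_e\sqrt{P(0,0,e)P(1,1,e)}\leq\sum_e\big[P(0,1,e)+P(1,0,e)\big] .
\]
So $2\sum_e\min_aP(a,a,e)$ is at most the weight of the event $a\neq b$. It is also at most the weight of $a=b$. Adding the two bounds gives $\lambda[P]\leq1/2$. The last claim follows from Lemma 2.
\end{pf}

\section{A family of sources}

We start from two independent uniform bits, which Eve learns exactly when they differ. This distribution has no key. It acquires one as soon as disagreement is made less likely than agreement. We let the weight of disagreement depend on a pair of quantum systems.

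\medskip

On $\CC^d$ fix $d^2$ linearly independent positive operators $\alpha_u$ of rank one with $\sum_u\alpha_u=I$. (Take any basis of rank-one projectors and conjugate it by the inverse square root of its sum.) Let $\alpha^u$ be the dual basis, so that
\begin{equation}\label{dual}
 X=\sum_u\Tr(\alpha_uX)\,\alpha^u .
\end{equation}
Fix $\beta_v$ and $\beta^v$ on $\CC^{d'}$ in the same way. A Hermitian operator $W$ on $\CC^d\otimes\CC^{d'}$ then has the expansion
\begin{equation}
 W=\sum_{u,v}w_{uv}\,\alpha_u\otimes\beta_v,\quad w_{uv}=\Tr[W(\alpha^u\otimes\beta^v)] .
\end{equation}

\medskip

{\bf Definition 9.} Let $c>0$ satisfy $1+cw_{uv}>0$ for all $u,v$. In the source $G[W,c]$, Alice holds a bit $s$ and a system $\CC^d$, and Bob holds a bit $t$ and a system $\CC^{d'}$. Its operators are
\begin{align*}
 G_{(u,v,\perp)}&=\sum_s\big(\proj s\otimes\alpha_u\big)\otimes\big(\proj s\otimes\beta_v\big),\\
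 G_{(u,v,s)}&=(1+cw_{uv})\big(\proj s\otimes\alpha_u\big)\otimes\big(\proj{\bar s}\otimes\beta_v\big),
\end{align*}
where $\bar s=1-s$.

\medskip

This source is unentangled. Summed over $u$ and $v$, the state of the quantum systems is $I$ when the bits agree and $I+cW$ when they differ. We first give a protocol for it, and then a certificate.

\medskip

{\bf Lemma 10.} {\em Let $G^{(i)}=G[W_i,c_i]$ for $i=1,\ldots,n$. Suppose that $X\geq0$ on Alice's $n$ quantum systems and $Y\geq0$ on Bob's satisfy}
\begin{equation}\label{neg}
 \Tr[(W_1\otimes\cdots\otimes W_n)(X\otimes Y)]<0 .
\end{equation}
{\em Then $\Lambda[G^{(1)}\otimes\cdots\otimes G^{(n)}]>1/2$.}

\medskip

\begin{pf}
Alice filters with $X$ and outputs $a=\sum_is_i$ modulo 2. Bob filters with $Y$ and outputs $b=n+1+\sum_it_i$ modulo 2. Let $J=\{i:s_i\neq t_i\}$. After filtering, this set has weight $2^nq(J)$, where
\begin{equation}\label{q}
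 q(J)=\Tr\Big[\bigotimes_{i\in J}(I+c_iW_i)\;(X\otimes Y)\Big] ,
\end{equation}
with identities on the factors outside $J$.

We have $a=b$ exactly when $n-|J|$ is odd. In that case some index $i$ lies outside $J$. Flipping both $s_i$ and $t_i$ flips both outputs, and it changes neither Eve's symbol nor the weight. Hence $P(0,0,e)=P(1,1,e)$ for all $e$, and
\begin{equation}\label{lam}
 \lambda[P]=\frac{\sum_{n-|J|\ {\rm odd}}q(J)}{\sum_Jq(J)} .
\end{equation}
This exceeds $1/2$, because by (\ref{neg})
\[
 \sum_J(-1)^{n-|J|}q(J)=\Tr\Big[\bigotimes_{i=1}^n(c_iW_i)\;(X\otimes Y)\Big]<0 .
\]
\end{pf}

\medskip

{\bf Lemma 11.} {\em Let $\Phi_0\in\T_A$, $\Psi_0\in\T_B$ and $\varepsilon>0$, and put}
\begin{align*}
 \Phi(X)&=\Phi_0(X)+\varepsilon\Tr(X)I,\\
 \Psi(Y)&=\Psi_0(Y)+\varepsilon\Tr(Y)I .
\end{align*}
{\em Suppose that a vector $\omega$ satisfies}
\begin{equation}\label{rep}
 \Tr[W(X\otimes Y)]=\bra\omega\Phi(X)\otimes\Psi(Y)\ket\omega
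\end{equation}
{\em for all $X,Y$. Let $z_{uv}=[\Phi(\alpha^u)\otimes\Psi(\beta^v)]\,\omega$. If}
\begin{equation}\label{small}
 c\,\|z_{uv}\|^2\leq\varepsilon^2(1+cw_{uv})\quad\mbox{\em for all }u,v,
\end{equation}
{\em then $G[W,c]$ has a $(\T_A,\T_B)$-certificate.}

\medskip

\begin{pf}
In this proof $X$ and $Y$ act on the whole systems of Alice and Bob, bits included. By bilinearity it is enough to check identities for Hermitian $X,Y$. Write
\begin{align*}
 X^s&=\bra sX\ket s,& x^s_u&=\Tr(\alpha_uX^s),\\
 Y^t&=\bra tY\ket t,& y^t_v&=\Tr(\beta_vY^t) .
\end{align*}
Define
\begin{align*}
 \sA(X)&=\Tr X\oplus\Phi(X^0)\oplus\Phi(X^1),\\
 \sB(Y)&=\Tr Y\oplus\Psi(Y^1)\oplus\Psi(Y^0) .
\end{align*}
By Lemma 4 these maps lie in $\T_A$ and $\T_B$. Label the three summands by $*,0,1$, in this order. Then $\sA(X)\otimes\sB(Y)$ is block diagonal with nine blocks. The block $(*,*)$ is the number $\Tr X\Tr Y$, and we denote its unit vector by $o$. The block $(s,s)$ is
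\[
 M_s=\Phi(X^s)\otimes\Psi(Y^{\bar s}) .
\]
Let $\omega^s$ and $z^s_{uv}$ be the copies of $\omega$ and $z_{uv}$ in that block. We set
\begin{gather*}
 \Omega=o+\sqrt c\,(\omega^0+\omega^1),\\
 \tau_{(u,v,\perp)}=o,\qquad
 \tau_{(u,v,s)}=\frac{o+\sqrt c\,z^s_{uv}}{1+cw_{uv}} .
\end{gather*}
By (\ref{rep}) we have $\langle\omega|z_{uv}\rangle=w_{uv}$. Therefore $\langle\Omega|\tau_e\rangle=1$ for all $e$.

We now evaluate $D$ on an arbitrary vector $\xi$. Let $k=\langle o|\xi\rangle$, and write the component of $\xi$ in the block $(s,s)$ as $k\sqrt c\,\omega+\eta_s$. The vector $\eta_s$ depends linearly on $\xi$. Put $\zeta^s_{uv}=\sqrt c\,\langle z_{uv}|\eta_s\rangle$. By (\ref{dual}),
\[
 M_s\,\omega=\sum_{u,v}x^s_uy^{\bar s}_v\,z_{uv} .
\]
It follows that
\begin{align}
 &\bra\xi\sA(X)\otimes\sB(Y)\ket\xi\nonumber\\
 &\quad=|k|^2\Tr X\Tr Y+r+\sum_s\bra{\eta_s}M_s\ket{\eta_s}\nonumber\\
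 &\qquad+\sum_{s,u,v}x^s_uy^{\bar s}_v\Big[cw_{uv}|k|^2+2\,{\rm Re}(k^*\zeta^s_{uv})\Big],\label{one}
\end{align}
where $r$ is the contribution of the six remaining blocks. On the other hand,
\[
 \langle\tau_{(u,v,\perp)}|\xi\rangle=k,\qquad
 \langle\tau_{(u,v,s)}|\xi\rangle=k+\frac{\zeta^s_{uv}}{1+cw_{uv}} .
\]
Since $\sum_{s,t,u,v}x^s_uy^t_v=\Tr X\Tr Y$, this gives
\begin{align}
 &\sum_eG_e(X,Y)\,|\langle\tau_e|\xi\rangle|^2\nonumber\\
 &\quad=|k|^2\Tr X\Tr Y+\sum_{s,u,v}x^s_uy^{\bar s}_v\frac{|\zeta^s_{uv}|^2}{1+cw_{uv}}\nonumber\\
 &\qquad+\sum_{s,u,v}x^s_uy^{\bar s}_v\Big[cw_{uv}|k|^2+2\,{\rm Re}(k^*\zeta^s_{uv})\Big].\label{two}
\end{align}

Next, split $M_s=M'_s+\varepsilon^2\sum_{u,v}x^s_uy^{\bar s}_v\,I$, where
\[
 M'_s=\Phi_0(X^s)\otimes\Psi(Y^{\bar s})+\varepsilon\Tr(X^s)\,I\otimes\Psi_0(Y^{\bar s}) .
\]
Subtracting (\ref{two}) from (\ref{one}) leaves
\begin{align}
 \bra\xi D(X,Y)\ket\xi&=r+\sum_s\bra{\eta_s}M'_s\ket{\eta_s}\nonumber\\
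 &\quad+\sum_{s,u,v}x^s_uy^{\bar s}_v\bra{\eta_s}L_{uv}\ket{\eta_s},\label{diff}
\end{align}
with
\[
 L_{uv}=\varepsilon^2I-\frac{c\,\proj{z_{uv}}}{1+cw_{uv}} .
\]
Each of the six blocks in $r$ has the form (\ref{adm}). So do the terms coming from $M'_s$, with $R$ the map $\xi\mapsto\eta_s$. By (\ref{small}) we have $L_{uv}\geq0$, and $x^s_u$, $y^t_v$ are positive functionals. So the last sum is admissible as well, and hence $D$ is admissible. Finally, for $\xi=\Omega$ we have $\eta_0=\eta_1=0$ and $r=0$, so (\ref{diff}) vanishes.
\end{pf}

\medskip

The protocol and the certificate fit together. Call a set $\mathcal W$ of bipartite Hermitian operators \emph{tensor-stable} if (\ref{neg}) does not hold for any $n$, any $W_1,\ldots,W_n\in\mathcal W$ and any $X,Y\geq0$.

\medskip

{\bf Theorem 12.} {\em Let $\mathcal W$ be a finite set of bipartite Hermitian operators, and let}
\[
 G_{\delta,c}=\bigotimes_{W\in\mathcal W}G[W+\delta I,\,c] .
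\]
{\em (a) If $\mathcal W$ is tensor-stable, then for every $\delta>0$ the source $G_{\delta,c}$ is non-distillable for all sufficiently small $c>0$.}

\noindent{\em (b) If $\mathcal W$ is not tensor-stable, then for all sufficiently small $\delta>0$ the source $G_{\delta,c}$ is distillable for every $c>0$ for which it is defined.}

\medskip

\begin{pf}
(b) A strict inequality (\ref{neg}) survives adding a small $\delta I$ to each $W_i$. Among $n$ copies of $G_{\delta,c}$, Alice and Bob keep the $n$ factors that they need and discard the others. Now apply Lemmas 10 and 2.

(a) For $W\in\mathcal W$ acting on $\CC^d\otimes\CC^{d'}$, let $\omega=\sum_{j=1}^{d'}\ket{jj}$ and
\[
 \Theta_W(X)=\big(\Tr_A[W(X\otimes I)]\big)^T .
\]
Then $\bra\omega\Theta_W(X)\otimes Y\ket\omega=\Tr[W(X\otimes Y)]$, and the same identity holds for tensor products. Since $Y\geq0$ is arbitrary, the maps $\Theta_W$ form a tensor-stable set. Let $\T_A$ be its hull, and let $\T_B$ be the class of completely positive maps.

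Given $\delta$ and $W$, choose $\varepsilon>0$ so small that
\[
 \kappa=\frac{\delta I-\varepsilon\Tr_BW}{1+\varepsilon d'}\geq\varepsilon I .
\]
Take $\Phi_0(X)=\Theta_W(X)+\Tr[(\kappa-\varepsilon I)X]\,I$ and $\Psi_0(Y)=Y$. These lie in $\T_A$ and $\T_B$. With $\Phi$ and $\Psi$ as in Lemma 11,
\begin{align*}
 &\bra\omega\Phi(X)\otimes\Psi(Y)\ket\omega-\Tr[W(X\otimes Y)]\\
 &\quad=\Tr\big[\big(\varepsilon\Tr_BW+(1+\varepsilon d')\kappa\big)X\big]\Tr Y\\
 &\quad=\delta\Tr X\Tr Y .
\end{align*}
So (\ref{rep}) holds for $W+\delta I$. The vectors $z_{uv}$ do not depend on $c$, so (\ref{small}) holds for small $c$. All factors of $G_{\delta,c}$ then have certificates for the same pair of classes, and Theorem 8 applies.
\end{pf}

\section{Superactivation}

A positive semidefinite operator is tensor-stable, and so is its partial transpose. The set formed by the two need not be. By Theorem 12 this already yields superactivation, and we now make it explicit with qubits.

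\medskip

Let $N=2000$. A dealer draws bits $s,t\in\{0,1\}$ and labels $u,v\in\{1,2,3,4\}$ with probability proportional to
\begin{equation}\label{table}
 \begin{cases}
  N&\mbox{if }s=t,\\
  N+3&\mbox{if }s\neq t\mbox{ and }u\neq v,\\
  N-5&\mbox{if }s\neq t\mbox{ and }u=v .
 \end{cases}
\end{equation}
Eve receives $u$ and $v$. She also receives $s$ if $s\neq t$, and the symbol $\perp$ otherwise. Let $\vec n_1,\ldots,\vec n_4$ be unit vectors pointing to the vertices of a regular tetrahedron. Alice receives $s$ and a qubit with Bloch vector $\vec n_u$. Bob receives $t$ and a qubit. In the source $G^+$ its Bloch vector is $\vec n_v$, and in the source $G^-$ it is $-\vec n_v$.

\medskip

{\bf Theorem 13.} {\em The sources $G^+$ and $G^-$ are unentangled and have the following properties.}

\noindent{\em (a) Neither is distillable. In fact $\Lambda[(G^\pm)^{\otimes n}]=1/2$ for all $n$.}

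\noindent{\em (b) Both contain bound information. If Alice and Bob read their bits and apply any informationally complete measurements with finitely many outcomes to their qubits, the resulting distribution has no key and has positive secrecy cost.}

\noindent{\em (c) Their product is distillable. In fact}
\begin{equation}\label{value}
 \Lambda[G^+\otimes G^-]\geq\frac{6N(N+1)}{12N(N+1)-1}>\frac12 .
\end{equation}

\medskip

\begin{pf}
Take $\alpha_u=(I+\vec n_u\cdot\vec\sigma)/4$ and $\beta_v=(I\pm\vec n_v\cdot\vec\sigma)/4$. Since $\vec n_u\cdot\vec n_v=-1/3$ for $u\neq v$, the dual bases are $\alpha^u=(I+3\vec n_u\cdot\vec\sigma)/2$ and $\beta^v=(I\pm3\vec n_v\cdot\vec\sigma)/2$. For either sign, the operator
\begin{equation}
 W^\pm=I\mp\frac23\sum_{j=1}^3\sigma_j\otimes\sigma_j
\end{equation}
has the coefficients $w_{uv}=1-6\,\vec n_u\cdot\vec n_v$. These equal $-5$ for $u=v$ and $3$ otherwise. Comparing with (\ref{table}), we see that $G^\pm=G[W^\pm,c]$ with $c=1/N$.

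(a) We apply Lemma 11 to $G^+$, with completely positive maps on both sides. Let $\mu=\sqrt{2/3}$ and $\varepsilon=(1-\mu)/2$, and let $\Phi_0=\Psi_0$ be multiplication by $\mu$. Then $\Phi=\Psi$ fixes $I$ and multiplies each $\sigma_j$ by $\mu$. Let $\omega$ be twice the normalized singlet vector, so that $\proj\omega=I-\sum_j\sigma_j\otimes\sigma_j$. Then (\ref{rep}) holds for $W^+$. Moreover, $\Phi(\alpha^u)^2=(7I+6\mu\,\vec n_u\cdot\vec\sigma)/4$, so
\[
 \|z_{uv}\|^2=\frac{49-24\,\vec n_u\cdot\vec n_v}{4}\leq\frac{57}4 .
\]
Since $\varepsilon^2>1/120$, we have
\[
 \varepsilon^2(N+w_{uv})>\frac{1995}{120}>\frac{57}4 ,
\]
which gives (\ref{small}). Theorem 8 proves the claim for $G^+$.

The spin flip $Y\mapsto\sigma_2Y^T\sigma_2$ reverses Bloch vectors. Transposing all of Bob's systems, and conjugating each of his qubits by $\sigma_2$, sends positive operators to positive operators. So $(G^-)^{\otimes n}$ and $(G^+)^{\otimes n}$ give the same set of distributions in Definition 1, and the claim holds for $G^-$ too.

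(b) The measured distribution has no key by (a). Its secrecy cost is at least its intrinsic information~\cite{MaW,RW}. This is the infimum of the mutual information of Alice and Bob conditioned on $j$, over all channels $p(j|e)$ applied to Eve's symbol. For finite alphabets the infimum is attained~\cite{CRW}. Suppose that it is zero. The measurements are informationally complete, so each $\sum_ep(j|e)G^\pm_e$ is a product operator. Its coefficients in the basis $(\proj s\otimes\alpha_u)\otimes(\proj t\otimes\beta_v)$ then form a matrix of rank at most one, with rows $(s,u)$ and columns $(t,v)$. The vanishing of the $2\times2$ minor at $u=v=1$ says that
\begin{align*}
 N\,p(j|1,1,\perp)&=(N-5)\sqrt{p(j|1,1,0)\,p(j|1,1,1)}\\
 &\leq(N-5)\,\frac{p(j|1,1,0)+p(j|1,1,1)}2 .
\end{align*}
Summing over $j$ gives $N\leq N-5$, a contradiction.

(c) Take one copy of each source, and use the protocol of Lemma 10. Let $X$ be the singlet projector on Alice's two qubits, and $Y$ the singlet projector on Bob's. In the singlet, $\sigma_j\otimes I$ has expectation zero and $\sigma_j\otimes\sigma_l$ has expectation $-\delta_{jl}$. Hence the traces of $X\otimes Y$ against $I\otimes I$, $W^+\otimes I$ and $I\otimes W^-$ all equal $1$, while
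\[
 \Tr[(W^+\otimes W^-)(X\otimes Y)]=1-3\cdot\frac49=-\frac13 .
\]
In (\ref{q}) we therefore have $q(\emptyset)=1$, $q(\{1\})=q(\{2\})=1+c$ and $q(\{1,2\})=1+2c-c^2/3$. By (\ref{lam}),
\[
 \lambda[P]=\frac{2+2c}{4+4c-c^2/3} ,
\]
which is the value in (\ref{value}). Lemma 2 gives a positive key rate.
\end{pf}

\section{Remarks}

The excess over $1/2$ in (\ref{value}) is about $10^{-8}$, and we have not tried to optimize it. Replacing each source by a tensor power of itself makes the joint key rate as large as desired, while the two separate rates stay zero.

\medskip

The key rate is also not convex on unentangled sources. If a public coin selects $G^+$ or $G^-$ in each round, Alice and Bob can pair up rounds of opposite type and obtain a key.

\medskip

Gisin and Popescu~\cite{GP} observed that reversing one of two spins changes what a joint measurement can learn from them, although it makes no difference to separate measurements. The same fact is at work here, and both parties have to exploit it.

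\medskip

{\bf Lemma 14.} {\em Consider a protocol on any numbers of copies of $G^+$ and $G^-$. Suppose that, for each transcript $m$, either both $X^m_a$ or both $Y^m_b$ have positive partial transpose across the cut between the two sources. Then the output has secret bit fraction at most $1/2$.}

\medskip

\begin{pf}
As in Lemma 2, it suffices to treat one transcript. Suppose that the condition holds for Bob. Transpose the systems that he received from $G^-$, and conjugate those qubits by $\sigma_2$. His operators stay positive, and they produce the same distribution from copies of $G^+$ alone.

If the condition holds for Alice, the same step on her side replaces $G^-$ by the source with Bloch vectors $-\vec n_u$ and $-\vec n_v$. This is $G^+$ built on another regular tetrahedron, so it also has a certificate with completely positive maps. In both cases Theorem 8 applies.
\end{pf}

\medskip

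In particular, there is no key if one of the parties measures the two sources separately, even adaptively.

\medskip

Our criterion cannot, on its own, give superactivation of two probability distributions. If a source is diagonal, we may compose every map in its certificate with the dephasing in the computational basis. A positive map preceded by dephasing is completely positive. So all certified distributions have certificates for one and the same pair of classes, and by Theorem 8 they do not activate one another.

\section{Conclusion}

Two sources with no secret key can have a secret key together, under unrestricted two-way public discussion. This needs neither entanglement in the sources nor a quantum eavesdropper. One qubit for each honest party is enough, prepared in a state that Eve knows. Hence, once the honest parties hold quantum systems, being non-distillable is strictly weaker than being useless in the sense of~\cite[Lemma 7]{MW}. No criterion that proves the second property can detect all sources with the first.

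\medskip

Two questions remain. The first is whether two probability distributions can be superactivated~\cite{PA}. By the last remark, at least one of them would need a converse of a new kind. The second is whether there are three unentangled sources that give a key together, although no two of them do. By Theorem 12, it would suffice to find three operators that are tensor-stable in pairs but not jointly.

\begin{thebibliography}{99}

\bibitem{maurer} U. M. Maurer, IEEE Trans. Inf. Theory {\bf 39}, 733 (1993).

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, IEEE Trans. Inf. Theory {\bf 39}, 1121 (1993).

\bibitem{GW} N. Gisin and S. Wolf, in \emph{CRYPTO 2000}, LNCS {\bf 1880}, 482 (2000).

\bibitem{RW} R. Renner and S. Wolf, in \emph{EUROCRYPT 2003}, LNCS {\bf 2656}, 562 (2003).

\bibitem{PGR} J. Pauwels, N. Gisin and R. Renner, \emph{Bipartite bound information exists}, arXiv:2607.25838.

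\bibitem{GGK} A. Gohari, O. G\"unl\"u and G. Kramer, IEEE Trans. Inf. Theory {\bf 66}, 6303 (2020).

\bibitem{MW} Ll. Masanes and A. Winter, \emph{A non-distillability criterion for secret correlations}, Quantum Inf. Comput. {\bf 10}, 152 (2010); arXiv:0804.4523.

\bibitem{ACM} A. Ac\'in, J. I. Cirac and Ll. Masanes, Phys. Rev. Lett. {\bf 92}, 107903 (2004).

\bibitem{PA} G. Prettico and A. Ac\'in, Quantum Inf. Comput. {\bf 13}, 245 (2013); arXiv:1203.1445.

\bibitem{SY} G. Smith and J. Yard, Science {\bf 321}, 1812 (2008).

\bibitem{ZW} C. Zhu and X. Wang, \emph{Private communication via zero-private-capacity quantum channels}, arXiv:2609.10520.

\bibitem{UHE} Uthirakalyani G, P. Halder and D. Elkouss, \emph{Private communication from Pauli channels with no privacy}, arXiv:2609.20133.

\bibitem{SST} P. W. Shor, J. A. Smolin and B. M. Terhal, Phys. Rev. Lett. {\bf 86}, 2681 (2001).

\bibitem{Faisal} I. Faisal, \emph{Bound entanglement with negative partial transpose exists in every local dimension at least three}, arXiv:2611.34921.

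\bibitem{OpenAI} OpenAI, \emph{Entanglement with zero distillable secret key in local dimension ten}, preprint, github.com/openai/math (2026).

\bibitem{Blakaj} V. Blakaj, K. Horodecki, S. Poszwa, T. Theurer and M. Winczewski, \emph{NPT states with zero distillable secret key and the relative entropy of secrecy}, arXiv:2611.37775.

\bibitem{MRW} A. M\"uller-Hermes, D. Reeb and M. M. Wolf, J. Math. Phys. {\bf 57}, 015202 (2016).

\bibitem{Gao} Gao, \emph{NPT Werner states with zero distillable key: a sharp privacy-test bound}, doi:10.5281/zenodo.24663540 (2026), as reported in~\cite{Blakaj}.

\bibitem{CEHHOR} M. Christandl, A. Ekert, M. Horodecki, P. Horodecki, J. Oppenheim and R. Renner, in \emph{TCC 2007}, LNCS {\bf 4392}, 456 (2007).

\bibitem{JM} N. S. Jones and Ll. Masanes, \emph{Key distillation and the secret-bit fraction}, IEEE Trans. Inf. Theory {\bf 54}, 680 (2008); arXiv:cs/0605115.

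\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices} (Princeton University Press, 2007).

\bibitem{MaW} U. M. Maurer and S. Wolf, IEEE Trans. Inf. Theory {\bf 45}, 499 (1999).

\bibitem{CRW} M. Christandl, R. Renner and S. Wolf, in \emph{Proc. IEEE ISIT 2003}, p.~258.

\bibitem{GP} N. Gisin and S. Popescu, Phys. Rev. Lett. {\bf 83}, 432 (1999).

\end{thebibliography}

\end{document}
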